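# A Sharp Bandwidth Threshold for the Stability and Differential Privacy of Kernelized Spherical Hellinger-Kantorovich Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical Hellinger-Kantorovich (SHK) flow, or birth-death Langevin dynamics, is stable under perturbations of its potential. It therefore inherits the pure differential privacy of the exponential mechanism after a short burn-in. Its particle implementation approximates a different flow, in which the density in the birth-death rate is smoothed by a Gaussian kernel of width $h$. We determine when stability survives this smoothing. For potentials on a torus of fixed dimension whose Hessians are bounded by a large number $N$, the threshold is $Nh^2=1$. Below it, the kernelized flow converges to a unique steady state at rate $1-O(1/\log N)$, and the log-density of this state is Lipschitz in the potential. No convexity or log-Sobolev inequality is needed. Above it, a perturbation of size $e^{-cN}$ can permanently change the log-density by $cN$. For a sum of $n$ smooth losses with weight $\beta$, the long-run pure privacy loss thus jumps from $O(\beta)$ to $\Theta(n\beta)$ as $h$ crosses $(n\beta)^{-1/2}$. The same threshold governs approximate privacy with negligible $\delta$.

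## 1 Introduction

Many tasks in statistics require a sample from a Gibbs density $\pi\propto e^{-V}$ with an unknown normalizing constant. Langevin diffusion can be very slow when $V$ has several wells. The gradient flow of $\mathrm{KL}(\cdot\|\pi)$ in the SHK geometry adds a birth-death term that moves mass directly between the wells (Kondratyev and Vorotnikov, 2019; Lu, Lu and Nolen, 2019).

In differential privacy (DP), Gibbs densities arise as the exponential mechanism of McSherry and Talwar (2007), where $V$ depends on a dataset. A sampler for this mechanism is private if its output law is insensitive to small changes of $V$. Mustafi and Mukherjee (2026) proved such a property for the SHK flow. Flows with potentials $V,V'$ and a common initialization satisfy
$$\Big\|\log\frac{\rho_t}{\rho_t'}\Big\|_\infty\le \operatorname{osc}(V-V')+e^{-t}\Big(\operatorname{osc}\log\frac{\rho_0}{\pi}+\operatorname{osc}\log\frac{\rho_0}{\pi'}\Big).\tag{1}$$
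Hence the privacy guarantee improves with time and approaches that of exact sampling.

The birth-death rate contains $\log\rho_t$, which is undefined for a cloud of particles. The algorithm of Lu, Lu and Nolen (2019) replaces $\rho_t$ there by a Gaussian kernel estimate, and they leave a principled choice of its bandwidth $h$ open. The resulting mean-field equation does not preserve $\pi$ and has no comparison principle. The proof of (1) relies on both properties.

We ask for which bandwidths a guarantee like (1) survives. If $\|\nabla^2V\|\le N$, the answer changes at $Nh^2=1$. Theorem 1 proves stability, uniformly in time, for $Nh^2\le\kappa<1$. Theorem 2 shows that stability fails, by the largest possible order, for every $\kappa>1$. Theorem 3 converts these into a privacy dichotomy.

**Related works.** Convergence of the exact flow is studied by Lu, Lu and Nolen (2019) and, for strongly log-concave targets, by Crucinio and Pathiraja (2026). Less is known after kernelization. Lu, Slepčev and Wang (2023) treat a different regularization without diffusion. They bound the Wasserstein bias of its minimizers and study the limit $h\to0$. Pampel et al. (2023) observe that the kernelized equation is biased. They prove convergence for a corrected rate, assuming a log-Sobolev inequality and a covariance inequality along the solution. We know of no earlier barrier-free result on uniqueness of the steady state, or on its stability in the potential, at a fixed bandwidth.

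Privacy of Langevin-type algorithms is analyzed by Chourasia et al. (2021), Altschuler and Talwar (2022) and Bertazzi et al. (2025). Heller and Fetaya (2021) show that stochastic gradient Langevin dynamics can lose privacy at intermediate times. The failure found here persists for all large times.

Our proofs use the Harnack inequality of Wang (1997), the change-of-measure coupling of Arnaudon, Thalmaier and Wang (2006), and the scaling of subsolutions familiar from convex Hamilton-Jacobi equations (Ishii, 1987). The counterexample is a form of competitive exclusion. Its Gaussian resident and invasion rate are modelled on ideas from ecology (MacArthur and Levins, 1967; Dieckmann and Doebeli, 1999).

## 2 Notation

The domain is $\Theta=(\mathbb R/2\pi\mathbb Z)^d$. Functions on $\Theta$ are identified with periodic functions on $\mathbb R^d$. We write $\|\cdot\|_\infty$ for the supremum norm, using the operator norm for matrices, and $\operatorname{osc}g=\sup g-\inf g$. The kernel $K_h$ is the density of $\mathcal N(0,h^2I_d)$. Potentials are smooth, and initial densities are smooth and positive. For two potentials we put
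$$\Delta_{\rm osc}=\operatorname{osc}(V-V'),\qquad \Delta_{\rm grad}=\|\nabla V-\nabla V'\|_\infty .$$

## 3 SHK gradient flows and their kernelization

The kernelized flow of Lu, Lu and Nolen (2019) is
$$\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)-(\Lambda_t-\mathbb E_{\rho_t}\Lambda_t)\rho_t,\qquad \Lambda_t=\log\frac{K_h*\rho_t}{\pi}.\tag{2}$$
Replacing $K_h*\rho_t$ by $\rho_t$ gives the exact SHK flow.

The periodized kernel is bounded below. So $\rho\mapsto\log K_h*\rho$ is bounded and Lipschitz from probability densities in $L^1$ to every $C^k$. Picard iteration then gives a unique global solution of (2), which is smooth, positive and continuous in the initial datum. From now on, $\rho_t$ and $\rho_t'$ solve (2) for $V$ and $V'$, with the same $h>0$.

## 4 Main perturbation results

Our question is the following. *How wide can the kernel be before the flow stops being stable in its potential?*

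**Assumption 1.** For some $N\ge4$, $\kappa>0$ and $b\ge0$,
$$\|\nabla^2V\|_\infty\le N,\qquad Nh^2\le\kappa,\qquad \operatorname{osc}\log\rho_0\le bN .$$

This allows any number of wells, with barriers of height proportional to $N$.

**Theorem 1 (Stability below the threshold).** *Let $\kappa<1$. There are $C$ and $N_0$, depending only on $(d,\kappa,b)$, with the following property. If $(V,\rho_0)$ and $(V',\rho_0')$ satisfy Assumption 1 with $N\ge N_0$, then for all $t\ge0$,*
$$\Big\|\log\frac{\rho_t}{\rho_t'}\Big\|_\infty\le\Delta_{\rm osc}+C(Nh^2)^{1/4}\Delta_{\rm grad}+CNe^{-\lambda t},\qquad \lambda=1-\frac{C}{\log N},\tag{3}$$
$$\Big\|\log\frac{\rho_t}{\pi}\Big\|_\infty\le C\big(h\sqrt N+Ne^{-t}\big).\tag{4}$$
*Moreover, (2) has a unique stationary density $\pi_h$, and $\|\log(\rho_t/\pi_h)\|_\infty\le CNe^{-\lambda t}$.*

The proof is in Appendix A.2.1.

**Remark 1.** Inequality (1) is obtained by comparing each flow with its own target. Doing so with (4) would leave an error $Ch\sqrt N$ even when $V=V'$. The persistent part of (3) instead vanishes linearly with the perturbation, and it reduces to that of (1) as $Nh^2\to0$. For fixed $\kappa$, the kernel is not a small perturbation of the equation. It changes the birth-death rate by terms of order $h^2|\nabla V|^2$, which can be of order $N$.

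**Theorem 2 (Instability above the threshold).** *Let $\kappa>1$. There are $c_*,C_*>0$, depending only on $\kappa$, with the following property. Suppose that*
$$h\le c_*,\qquad C_*\log(1/h)\le H\le c_*/h^2 .$$
*Then there are a set $S\subset\Theta$ and smooth functions $V^0,\chi$, with $0\le\chi\le1$ and $\|\nabla^2\chi\|_\infty\le C_*/(h^2H)$, such that for every $\gamma\in[e^{-c_*H},c_*H]$:*

1. *The potentials $V^\pm=V^0\pm\gamma\chi$ satisfy $h^2\|\nabla^2V^\pm\|_\infty\le\kappa$.*
2. *Their flows from the uniform density satisfy*
$$\rho_t^-(S)\ge e^{-2H},\qquad \rho_t^+(S)\le e^{-c_*H}\rho_t^-(S)\qquad\text{for all }t\ge C_*\Big(\log\frac1h+\frac H\gamma\Big).$$

The proof is in Appendix A.2.2.

**Remark 2.** Take $N=\kappa/h^2$, $H=c_*/h^2$ and $\gamma=e^{-c_*H}$. The potentials are then exponentially close in $C^2$, yet the log-likelihood ratio eventually stays above $cN$. This order is maximal, since Lemma 1 bounds the ratio by $CN$ for any two potentials satisfying Assumption 1.

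**Remark 3.** The death rate at $x$ depends on the mass at $y$ through the weight $e^{-V(y)-|x-y|^2/(2h^2)}$. For $Nh^2<1$ this weight is log-concave, a fact also used for the proximal sampler (Chen et al., 2022). The bottom of each well then responds mainly to its own mass. For $Nh^2>1$, the death rate in a shallow well can be set by a distant deep well. The shallow well loses its negative feedback, and a tiny change of its depth decides whether it empties.

## 5 Application to differential privacy

**Definition 1** (Dwork and Roth, 2014). A mechanism with output laws $P_D$ is $(\varepsilon,\delta)$-DP if $P_D(S)\le e^\varepsilon P_{D'}(S)+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called pure DP.

Let a record be any smooth loss $\ell$ on $\Theta$ with $\|\nabla^2\ell\|_\infty\le1$. For $D=(\ell_1,\dots,\ell_n)$ put $V_D=\beta\sum_i\ell_i$, so that $N=n\beta$. For neighboring datasets, $\Delta_{\rm osc}$ and $\Delta_{\rm grad}$ are $O(\beta)$, so exact sampling is $O(\beta)$-DP. Let $\varepsilon_t(\delta)$ be the least $\varepsilon$ for which one draw from $\rho_t^D$, started from the uniform density, is $(\varepsilon,\delta)$-DP.

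**Theorem 3 (Privacy dichotomy).** *Fix $d$ and $\kappa$. Let $n^{-1/2}\le\beta\le1$ and $h^2=\kappa/(n\beta)$. The following hold for large $n$, with constants depending only on $(d,\kappa)$.*

1. *If $\kappa<1$, then $\varepsilon_t(0)\le C\beta$ for all $t\ge\log n$.*
2. *If $\kappa>1$, then for all $t\ge C\log n$ and $0\le\delta\le n^{-C}$,*
$$c\,\min\Big\{1,\frac tn\Big\}\min\Big\{n\beta,\log\frac1\delta\Big\}\le\varepsilon_t(\delta)\le Cn\beta .$$

The proof is in Appendix A.2.3.

**Remark 4.** Above the threshold, $\varepsilon_t(0)\ge c\beta\min\{t,n\}$. Thus no runtime beyond $C\log n$ gives a guarantee of order $\beta$. From time $n$ on, one record can move the log-density by the same order as the whole dataset.

### 5.1 Utility analysis

For $\kappa<1$, (4) gives
$$\mathbb E_{\rho_t}[V_D-\min V_D]\le e^{C(h\sqrt N+Ne^{-t})}\,\mathbb E_{\pi_D}[V_D-\min V_D].$$
So for $t\ge\log n$, the kernelized flow matches the exponential mechanism in both privacy and expected excess loss, up to constant factors.

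## 6 Conclusion

The stability of the SHK flow survives Gaussian smoothing below $h=N^{-1/2}$ and fails above it. The constants in Theorem 1 depend on the dimension, and the case $Nh^2\to1$ is not covered. The privacy lower bound requires $\delta\le n^{-C}$. All results concern the continuous-time mean-field equation (2). Finite particle systems and the corrected rates of Pampel et al. (2023) are not treated.

## References

- Altschuler, J. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*.
- Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bertazzi, A., Johnston, T., Roberts, G. O. and Durmus, A. (2025). Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150.
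- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Chourasia, R., Ye, J. and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.
- Crucinio, F. R. and Pathiraja, S. (2026). Preservation of log-concavity and convergence of Wasserstein-Fisher-Rao gradient flows. arXiv:2609.18118.
- Dieckmann, U. and Doebeli, M. (1999). On the origin of species by sympatric speciation. *Nature* 400.
- Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.
- Heller, G. and Fetaya, E. (2021). Can stochastic gradient Langevin dynamics provide differential privacy for deep learning? arXiv:2110.05057.
- Ishii, H. (1987). A simple, direct proof of uniqueness for solutions of the Hamilton-Jacobi equations of eikonal type. *Proc. Amer. Math. Soc.* 100.
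- Kondratyev, S. and Vorotnikov, D. (2019). Spherical Hellinger-Kantorovich gradient flows. *SIAM J. Math. Anal.* 51.
- Lu, Y., Lu, J. and Nolen, J. (2019). Accelerating Langevin sampling with birth-death. arXiv:1905.09863.
- Lu, Y., Slepčev, D. and Wang, L. (2023). Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity* 36.
- MacArthur, R. and Levins, R. (1967). The limiting similarity, convergence, and divergence of coexisting species. *Amer. Nat.* 101.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mustafi, A. and Mukherjee, S. (2026). On the stability of spherical Hellinger-Kantorovich flows and their implications for differential privacy. arXiv:2605.23879.
- Pampel, B., Holbach, S., Hartung, L. and Valsson, O. (2023). Sampling rare event energy landscapes via birth-death augmented dynamics. *Phys. Rev. E* 107.
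- Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.

## A Technical appendix

### A.1 Conventions and consequences of the assumption

The constants $c,C>0$ depend only on $(d,\kappa,b)$ and may change from line to line. Put
$$\tau=1/N,\qquad \sigma=h\sqrt N,\qquad \Gamma=1+|\nabla V|^2/N,\qquad L=\Delta-\nabla V\cdot\nabla .$$
On the torus, $\operatorname{osc}V$, $\|\nabla V\|_\infty$ and $\|\Gamma\|_\infty$ are at most $CN$.

Let $P_t=e^{tL}$. Since $\nabla^2V\succeq-N$, every bounded $g\ge0$ satisfies
$$(P_\tau g(x))^2\le P_\tau(g^2)(y)\,e^{2N|x-y|^2}\tag{5}$$
(Wang, 1997). Also, every bounded $g$ satisfies $\|\nabla P_rg\|_\infty\le Cr^{-1/2}\|g\|_\infty$ for $r\le\tau$ (Bakry et al., 2014, Theorem 4.7.2).

To remove the centering in (2), let $\dot m=-m-\mathbb E_{\rho_t}\Lambda_t$ with $m(0)=0$. Define
$$u_t=e^{m(t)}\rho_t/\pi,\qquad s_t=\log u_t,\qquad F_t=\log\frac{K_h*(u_t\pi)}{\pi}=\Lambda_t+m(t).$$
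Then
$$\partial_tu=Lu-Fu,\qquad \partial_ts=Ls+|\nabla s|^2-F.\tag{6}$$
Let $Q_{t,x}$ be the probability measure on $\mathbb R^d$ proportional to $K_h(x-y)\rho_t(y)\,dy$.

Finally, suppose $|g|\le CN$, $|T|\le C\tau$ and $0<\theta\le1$. A change of variables gives, for $t'\le t$,
$$\Big|\int_{t'}^te^{\theta r}\big(g(r+T)-g(r)\big)\,dr\Big|\le Ce^{\theta t}.\tag{7}$$

The lemmas and the proposition used below are proved in A.3, independently of the theorems.

### A.2 Proofs of the theorems

#### A.2.1 Proof of Theorem 1

The log-ratio of two probability densities vanishes somewhere, so its supremum norm is at most its oscillation. Hence Proposition 1 gives (4).

Put $W=V'-V$ and $w=s'-s$. Let $G>0$ be any upper bound for $\Delta_{\rm grad}$, and put $\mathcal E=G\sqrt\sigma$. By the same observation, (3) follows from
$$\|w_t\|_\infty\le C(\mathcal E+Ne^{-\lambda t}).\tag{8}$$
Let $t_1=\log(N/\sigma)$. Proposition 1 gives (8) if $t\le t_1$ or $G\ge\sqrt\sigma$. So assume $t\ge t_1$ and $\theta:=G/\sqrt\sigma<1$. Then $|s|,|s'|\le C\sigma$ and $F,F'\ge-C\sigma$.

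**Step 1: absorbing the change of drift.** For a constant $a>0$, the function $z=as'-s$ satisfies
$$\partial_tz=Lz+\nabla(as'+s)\cdot\nabla z+a\big[(1-a)|\nabla s'|^2-\nabla W\cdot\nabla s'\big]-(aF'-F).$$
Take $a=1\pm\theta$. Call the resulting functions $z^\pm$, and put $\mathcal A^\pm=L+\nabla(as'+s)\cdot\nabla$. We have $\theta\sigma=G^2/\theta=\mathcal E$, so $|z^\pm-w|\le C\mathcal E$. Young's inequality gives
$$\partial_tz^+\le\mathcal A^+z^+-(F'-F)+C\mathcal E,\qquad \partial_tz^-\ge\mathcal A^-z^--(F'-F)-C\mathcal E.\tag{9}$$

By Proposition 1, the drifts of $\mathcal A^\pm$ are within $C\sqrt N$ of $-\nabla V$, and $\int|y-x|\,dQ_{t,x}\le C\sigma$. Jensen's inequality therefore yields
$$(F_t'-F_t)(x)=\log\int e^{w_t(y)+W(x)-W(y)}\,Q_{t,x}(dy)\ge\int w_t\,dQ_{t,x}-C\mathcal E.\tag{10}$$
Exchanging the two flows shows that $|F'_t-F_t|\le\|w_t\|_\infty+C\mathcal E$.

**Step 2: a barrier.** Let $C_1,C_2\ge1$ be constants to be chosen. Put
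$$\mu=\frac{C_2}{\log N},\qquad \psi=1+\frac\mu N(V-\min V),\qquad B(t)=C_1\big(\sigma e^{-\lambda(t-t_1)}+\mathcal E\big).$$
We take $N_0$ large enough that $\mu\le1$, $\psi\le2$ and $\lambda\ge1/2$. The constants $C$ below do not depend on $C_1$ or $C_2$. The bound on the drift gives
$$1\le\psi\le1+C\mu,\qquad \mathcal A^+\psi\le\mu(C-\Gamma/2).\tag{11}$$

We claim that $z^+<B\psi$ for all $t\ge t_1$, together with the same inequality with the flows exchanged. These imply (8). Both hold on $[t_1,t_1+\tau]$ if $C_1$ is large. Suppose that one of them first fails at time $t$. By symmetry, assume $z_t^+(x)=B(t)\psi(x)$ for some $x$.

Let $g=B\psi-z^+$, and abbreviate $B(t)$ to $B$ in the estimates. On $[t-\tau,t]$ we have $|w|\le CB$ and $0\le g\le CB$. By (9) and (11), on this interval,
$$(\partial_t-\mathcal A^+)g\ge-CB,\qquad (\partial_t-\mathcal A^-)z^-\ge-CB.$$

**Step 3: $w_t$ is nearly maximal across the kernel window.** Fix $y$. Let $X^+$ and $X^-$ be the diffusions with generators $\mathcal A^\pm_{t-r}$, $0\le r\le\tau$, started at $x$ and $y$ respectively. Since $g_t(x)=0$, Itô's formula gives $\mathbb E g_{t-\tau}(X^+_\tau)\le CB/N$. Lemma 4 then gives
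$$\mathbb E g_{t-\tau}(X_\tau^-)\le CB\,\frac{1+N|x-y|^2}{\log N}.$$
Moreover, $z_t^-(y)\ge\mathbb Ez^-_{t-\tau}(X_\tau^-)-CB/N$ and $z^-_{t-\tau}\ge B-g_{t-\tau}-C\mathcal E$. Therefore
$$w_t(y)\ge B-CB\,\frac{1+N|x-y|^2}{\log N}-C\mathcal E .$$
Integrating with the moment bound of Proposition 1, we obtain
$$\int w_t\,dQ_{t,x}\ge B\Big(1-\frac{C\,\Gamma(x)}{\log N}\Big)-C\mathcal E.\tag{12}$$

**Step 4: contradiction.** At $(t,x)$ we have $\partial_tg\le0\le\mathcal A^+g$. Combining (9)–(12),
$$\dot B\psi\le B\Big(-1+C\mu-\frac{\mu\Gamma(x)}2+\frac{C\,\Gamma(x)}{\log N}\Big)+C\mathcal E .$$
Choose $C_2\ge2C$, so that the terms containing $\Gamma$ have a nonpositive sum. Choose $\lambda=1-2C\mu$, with $C$ at least the constant in (11). Then
$$\dot B\psi\ge-\lambda(1+C\mu)(B-C_1\mathcal E)\ge-(1-C\mu)B+C_1\mathcal E/2 .$$
The two inequalities are incompatible when $C_1>2C$. This proves (3).

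**Step 5: the steady state.** By Lemma 1, all the densities $\rho_r$ satisfy Assumption 1 with one larger value of $b$. Apply (3) with $V'=V$ and $\rho_0'=\rho_r$. It shows that $\log\rho_t$ converges uniformly at the stated rate. The limit is stationary by continuity in the initial datum.

For any stationary density, (19) below gives $\operatorname{osc}s\le CN$, with $C$ depending only on $d$. Hence (3) applies to any two stationary densities and shows that they coincide. ∎

#### A.2.2 Proof of Theorem 2

It suffices to take $d=1$, since the potentials may depend on one coordinate only. Put $N=\kappa/h^2$.

Call a quantity *negligible* if it is at most $e^{-aH}$ in absolute value, for some $a=a(\kappa)>0$. We choose $c_*$ and $C_*$ last. A large $C_*$ allows negligible quantities to absorb constants and fixed powers of $1/h$. A small $c_*$ allows them to absorb the factor $e^\gamma$, and makes each one that occurs smaller than $\gamma/8$.

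**Step 1: the potential.** Let $\kappa_1=(1+\kappa)/2$. For a small $\eta=\eta(\kappa)\le1/10$, there is a smooth function $\Omega$, symmetric about $3/2$, such that
$$\Omega(y)=(y-1)^2\ \text{ for }y\le1+3\eta,\qquad \Omega>0\ \text{ on }(1,2),\qquad 1-\kappa_1\le\Omega''\le2 .$$
To obtain it, let $\Omega''$ decrease on $[1+3\eta,1+4\eta]$ from $2$ to a negative constant, chosen so that $\Omega'(3/2)=0$. This constant is $O(\eta)$.

Use the coordinate $\xi=Rx$, where $R=1/(h\sqrt H)\ge c_*^{-1/2}$. For $|\xi|\le R$ put
$$f(\xi)=1+\Omega(\xi)-\tfrac12(\xi-2)^2 .$$
Thus $f=\xi^2/2$ to the left of $1+3\eta$, and $f=1+(\xi-2)^2/2$ to the right of $2-3\eta$. It has a deep well at $0$ and a shallow well at $2$.

Extend $f$ to the circle so that $|f''|\le\kappa_1$ and $f\ge c\xi^2$ on the period centered at $0$. This is possible because $x^2/2$ extends from a neighborhood of $[-1,1]$ to the circle, positive away from $0$ and with second derivative in $[-1,1]$. Near $x=\pm1$, the function $R^{-2}f(Rx)$ differs from $x^2/2$ by $O(1/R)$ in $C^2$, so the two can be glued.

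Write $\zeta=\xi-2$ and
$$I=\{|\xi|\le1+\eta\},\qquad I'=\{|\xi|\le1+2\eta\},\qquad S=\{|\zeta|\le\eta\}.$$
Let $\chi$ be a fixed smooth cutoff equal to $1$ on $S$ and supported in $|\zeta|<3\eta$. Set $V^0=Hf+\gamma_0\chi$, where $\gamma_0=O(1)$ is defined in Step 2. In the original coordinate,
$$h^2\|\nabla^2V^\pm\|_\infty\le\kappa_1+C(1+\gamma)/H\le\kappa,$$
which proves the first assertion.

Below, $V$ is either of $V^\pm$, so $cH\xi^2\le V\le CH\xi^2$. Put $p_t=u_te^{-V}$, which is proportional to $\rho_t$. Let $k$ be the density of $\mathcal N(0,1/H)$. Then
$$L=h^{-2}H^{-1}(\partial_\xi^2-V_\xi\partial_\xi),\qquad F=\log(k*p)+V.$$
Lemma 2 gives $u_t\le C$ for $t\ge\log N$, and we consider only such times. Lemma 3 gives, for some $T\le Ch^2$,
$$\log p_t(y)\le\log p_{t+T}(\xi)+C\big(1+H(\xi-y)^2+V_\xi(\xi)^2/H\big).\tag{13}$$

**Step 2: two explicit Gaussian profiles.** Let $\alpha>0$ solve $2\alpha(1+\alpha)(2+\alpha)=h^2$, and put $\mu=(1+\alpha)/(2+\alpha)$. On $\mathbb R$ define
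$$\bar u=\sqrt{2+\alpha}\;e^{-\alpha/h^2-\alpha H\xi^2/2},\qquad \bar p=\bar u\,e^{-H\xi^2/2}.$$
Direct computation gives $\log(k*\bar p)=-\alpha/h^2-\mu H\xi^2/2$, and $L\bar u=(\log(k*\bar p)+V)\bar u$ on $I'$. Since $\alpha H\le1$, we have $\bar u\asymp1$ and $k*\bar p\asymp e^{-H\xi^2/4}$ on bounded sets.

Put $v=u/\bar u$ and $\Phi=\log\big((k*p)/(k*\bar p)\big)$. On $I'$,
$$\partial_tv=\bar Lv-\Phi v,\qquad \bar L=h^{-2}\big(H^{-1}\partial_\xi^2-(1+2\alpha)\xi\,\partial_\xi\big).\tag{14}$$

On $S$ we have $F=F^*+\gamma_0\pm\gamma+\Phi$, where
$$F^*=-\alpha/h^2+(1-2\mu)H-2\mu H\zeta+(1-\mu)H\zeta^2/2 .$$
Let $a_1,a_2>0$ solve $2a_2(1+a_2)=(1-\mu)h^2$ and $a_1(1+2a_2)=2\mu h^2$. Both are $O(h^2)$, so $\varphi=e^{H(a_1\zeta-a_2\zeta^2/2)}\asymp1$ on $S$. Direct computation gives $(L-F^*)\varphi=\gamma_0\varphi$ on $S$, where we define
$$\gamma_0=h^{-2}(Ha_1^2-a_2+\alpha)-(1-2\mu)H=O(1).$$
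Consequently $q=u/\varphi$ satisfies, on $S$ and for $V=V^\pm$,
$$\partial_tq=\tilde Lq-(\Phi\pm\gamma)q,\qquad \tilde L=h^{-2}\big(H^{-1}\partial_\zeta^2+(2a_1-(1+2a_2)\zeta)\,\partial_\zeta\big).\tag{15}$$

For $\phi_r=e^{H(\zeta^2-r^2)/4}$ we have, on $S$,
$$\tilde L\phi_r\le h^{-2}(C-H\zeta^2/4)\,\phi_r\le Ch^{-2}e^{-Hr^2/4}\,\mathbf 1_{\{H\zeta^2\le C\}}.\tag{16}$$
The same bound holds for $\bar L$, with $\xi$ in place of $\zeta$.

Next let $\bar Q_\xi=\mathcal N\big(\frac{\xi}{2+\alpha},\frac1{(2+\alpha)H}\big)$. Then
$$e^{\Phi(\xi)}=\int_Iv\,d\bar Q_\xi+\mathcal R(\xi),\qquad \mathcal R=\frac{k*(p\mathbf 1_{\mathbb R\setminus I})}{k*\bar p}\ge0 .\tag{17}$$
For $\xi\in I'\cup S$, the mass $\bar Q_\xi(\mathbb R\setminus I)$ is negligible. Since $u\le C$, the integrand of $\mathcal R(\xi)$ at $y$ is at most $C\sqrt H e^{\gamma}e^{-H\Psi(\xi,y)}$, where $\Psi=f(y)+\frac12(y-\xi)^2-\frac14\xi^2$. For $|y|\le R$,
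$$\Psi(\xi,y)=\Omega(y)+(2-\xi)(y-1)+\tfrac14(2-\xi)^2 .\tag{18}$$
If also $y\le1$, this equals $(y-\xi/2)^2$. For $|y|>R$ we use only $f\ge0$. It follows that $\Psi\ge c(1+y^2)$ whenever $\xi\in I'$ and $y\notin I$. So $\mathcal R$ is negligible on $I'$.

**Step 3: the deep well keeps its mass.** Let $a(t)=\int s_t\,d\pi$. The periodization of $k$ is at most $C\sqrt H$, and $\int V\,d\pi\le C$. With $\int p_t$ taken over one period, (6) gives
$$\dot a(t)\ge-\int F_t\,d\pi\ge-\log\Big(\sqrt H\int p_t\Big)-C .$$
Averaging (13) over $\xi\sim\pi$ gives $p_t(y)\le e^{a(t+T)+C(1+Hy^2)}$. We also have $p_t(y)\le Ce^{-cHy^2}$. A weighted geometric mean of these bounds gives $\sqrt H\int p_t\le Ce^{\theta a(t+T)}$ for a small constant $\theta\in(0,1)$.

Hence $\dot a(t)\ge-\theta a(t+T)-C$. By Lemma 1 and (7), $a(t)\ge-C$ for $t\ge C\log N$. Jensen's inequality and $u\le C$ now give, at these times,
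$$\int p_t\asymp H^{-1/2},\qquad \int_Iv_t\,d\nu\ge c .$$
Here $\nu=\mathcal N\big(0,\frac1{(1+2\alpha)H}\big)$ is the reversible measure of $\bar L$, which is comparable to $\pi$ on $I$.

**Step 4: the deep well approaches $\bar p$.** Start the Ornstein-Uhlenbeck process with generator $\bar L$ in $I$. By (16) with $r=1+2\eta$, it leaves $I'$ before time $1/2$ with negligible probability. Its relaxation rate is at least $h^{-2}\ge H$. So its law at time $1/2$ is negligibly far from $\nu$ in total variation.

Apply the Feynman-Kac formula to (14) over time $1/2$, stopped on leaving $I'$. Since $\Phi\le C$, Step 3 gives $v_t\ge c$ on $I$ from some time $t_2=C\log N$ on. By (17), $\Phi$ on $I'$ then lies between $\min_I\log v_t$ and $\max_I\log v_t$, up to a negligible error.

Put $\omega_t=\operatorname{osc}_I\log v_t\le C$. For $t\ge t_2+1/2$, the same formula gives
$$\omega_t\le\int_{t-1/2}^t\omega_r\,dr+\text{negligible}.$$
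Since $e^{1/2}-1<1$, it follows that $\omega_t\le Ce^{-(t-t_2)}+\text{negligible}$.

To fix the level of $v$, let $\vartheta$ be a smooth cutoff supported in $I$ and equal to $1$ on $[-1,1]$. Put $Y=\int v\vartheta\,d\nu$. The integral $\int v\bar L\vartheta\,d\nu$ is negligible, so (14) gives
$$\frac d{dt}\log Y=-\log Y+O(\omega_t)+\text{negligible}.$$
Therefore $\sup_I|\log v_t|\le Ce^{-(t-t_2)/2}+\text{negligible}$. In particular, for $t\ge t_3=C(\log N+\log_+(1/\gamma))$,
$$\Big|\log\int_Iv_t\,d\bar Q_\xi\Big|\le\frac\gamma4\qquad(\xi\in S).$$

**Step 5: under $V^+$ the shallow well empties.** For $t\ge t_3$, (17) gives $\Phi\ge-\gamma/4$ on $S$. Thus $\partial_tq\le\tilde Lq-\frac\gamma2q$, and $q\le C$. By (16),
$$C\big(e^{-\gamma(t-t_3)/2}+\phi_\eta+e^{-H\eta^2/8}\big)$$
is a supersolution. It dominates $q$ on $\partial S$ and at time $t_3$, and hence on $S$ at all later times. Integrating against $\varphi e^{-V}\le Ce^{-H-H\zeta^2/2}$ gives
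$$\int_Sp_t\le Ce^{-H(1+\eta^2/8)}\qquad\text{for }t\ge t_3+H/\gamma .$$

**Step 6: under $V^-$ the shallow well survives.** Let $S_i=\{|\zeta|\le\eta_i\}$ for $i=0,1$, with $\eta_1<\eta$ to be fixed below. Outside $I\cup S_1$ we have $\Omega(y)\ge c(\eta_1)(1+y^2)$. By (18), we may choose $\eta_0\le\eta_1^2$ so that points $y\notin I\cup S_1$ contribute negligibly to $\mathcal R$ on $S_0$.

Call a time $t\ge t_3$ *sparse* if $\max_{S_1}p_t<e^{-H(1+3\eta_0)}$. On $S_0$ we have $k*\bar p\ge ce^{-H(1+2\eta_0)}$. So at sparse times all of $\mathcal R$ is negligible on $S_0$, and $\Phi\le\gamma/2$ there. At all times, Lemma 1 gives $\Phi\le CN$ on $S_0$.

The function $\vartheta_0=1-\phi_{\eta_0}$ vanishes on $\partial S_0$, and (16) gives $\tilde L\vartheta_0\ge-\frac\gamma4\vartheta_0$ on $S_0$. Let $q_*(t)$ be the infimum of $q_t/\vartheta_0$ over the interior of $S_0$. By (15) and the maximum principle, $q_*$ grows at exponential rate at least $\gamma/4$ on intervals of sparse times. It never decays at a rate exceeding $CN$.

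Step 4 and (13) with $y=0$ give $q_*(t_3)\ge e^{-CH}$. Since $q_*\le C$, some time in $[t_3,t_3+CH/\gamma]$ is not sparse.

Now take $t\ge t_3+CH/\gamma+T$, and let $t'$ be the last non-sparse time in $[t_3,t-T]$. Apply (13) with $y\in S_1$ and $\xi\in S_0$. It gives
$$q_*(t'+T)\ge c\,e^{-\gamma-C\eta_1^2H},$$
with $C$ independent of $\eta_1$. All times in $[t'+T,t]$ are sparse, except possibly those in $[t-T,t]$. Since $NT\le C$, the same bound holds for $q_*(t)$ with a smaller $c$.

Fix $\eta_1$ so that $C\eta_1^2\le\eta^2/16$. Since $\varphi e^{-V}\ge ce^{\gamma-H-H\zeta^2/2}$ on $S$,
$$\int_Sp_t\ge cH^{-1/2}e^{-H(1+\eta^2/16)}.$$
Dividing the bounds of Steps 5 and 6 by $\int p_t\asymp H^{-1/2}$ proves the second assertion. ∎

#### A.2.3 Proof of Theorem 3

Here $N=n\beta\ge\sqrt n$, so $ne^{-\lambda\log n}\le C$. Part 1 therefore follows from (3). The upper bound in part 2 follows from Lemma 1.

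For the lower bound, apply Theorem 2 with $\sqrt\kappa$ in place of $\kappa$ and with
$$H=\min\Big\{\frac{c_*}{h^2},\ \frac13\log\frac1\delta\Big\}.$$
By the hypotheses on $n$ and $\delta$, we may assume that $H$ exceeds any fixed multiple of $\log n$. Since $V^0$ is the average of $V^\pm$, we have $\|\nabla^2V^0\|_\infty\le n\beta/\sqrt\kappa$.

For $1\le j\le cn$, let $D^\pm$ consist of $n-j$ copies of $V^0/((n-j)\beta)$ and $j$ copies of $\pm h^2H\chi/C_*$. For small $c$, these are admissible records. The potentials are $V^\pm$ with
$$\gamma=\frac{\kappa jH}{C_*n}\in[e^{-c_*H},c_*H].$$
The conclusion of Theorem 2 thus holds for $t\ge C(\log n+n/j)$. Given $t\ge C\log n$, choose $j=\lceil C'n/t\rceil$ with $C'$ large enough.

Suppose that the mechanism is $(\varepsilon,\delta)$-DP. Changing the $j$ records one at a time gives
$$\rho_t^-(S)\le e^{j\varepsilon}\big(\rho_t^+(S)+j\delta\big)\le e^{j\varepsilon}\big(e^{-c_*H}+ne^{-H}\big)\rho_t^-(S).$$
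Hence $\varepsilon\ge cH/j\ge cH\min\{1,t/n\}$. ∎

### A.3 Auxiliary results

Assumption 1 is in force throughout. Only Proposition 1 requires $\kappa<1$.

**Lemma 1.** *For all $t$, $\|s_t\|_\infty+\|F_t\|_\infty\le CN$. Consequently, $|s_{t+T}-\log P_Tu_t|\le CNT$ for all $T\ge0$.*

*Proof.* Let $\omega_t=\operatorname{osc}s_t$, and let $\bar\omega$ be its supremum over a bounded interval $[0,t^*]$. Then $\operatorname{osc}F_t\le\bar\omega+CN$ on this interval. The Feynman-Kac formula for (6) gives
$$\operatorname{osc}(s_t-\log P_Tu_{t-T})\le T(\bar\omega+CN).$$
For $g>0$, (5) gives
$$2\log P_\tau g(x)\le\log P_\tau g(y)+\max\log g+2N|x-y|^2 .$$
Hence $\operatorname{osc}\log P_\tau g\le\frac12\operatorname{osc}\log g+CN$. Since $\tau\le1/4$, for $t\ge\tau$ we get
$$\omega_t\le\tfrac12\omega_{t-\tau}+\tfrac14\bar\omega+C(d)N.\tag{19}$$
For $t\le\tau$ we have $\omega_t\le\omega_0+\frac14\bar\omega+C$. So $\bar\omega\le CN$, uniformly in $t^*$.

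It follows that $\log(\rho_t/\pi)$, $\Lambda_t$ and $m(t)$ are bounded by $CN$. This proves the first claim. The second follows from the Feynman-Kac formula. ∎

**Lemma 2.** *The maximum $M(t)=\max s_t$ satisfies $M(t)\le C(1+Ne^{-t})$.*

*Proof.* Let $t\ge\tau$, and let $x$ maximize $s_t$. By (5) and Lemma 1,
$$s_t(y)\ge2M(t)-M(t-\tau)-C-2N|x-y|^2 .$$
With $Z$ a standard Gaussian vector, Jensen's inequality and $Nh^2\le\kappa$ give
$$F_t(x)\ge\mathbb E\big[s_t(x+hZ)-V(x+hZ)+V(x)\big]\ge2M(t)-M(t-\tau)-C .$$
By (6), $\dot M(t)+M(t)\le M(t-\tau)-M(t)+C$ for almost every $t\ge\tau$. Multiply by $e^t$, integrate, and use (7). For $t<\tau$, the claim follows from Lemma 1. ∎

The coefficient $\frac12$ in the next inequality is the source of the threshold.

**Lemma 3 (Harnack inequality).** *For each $\epsilon>0$ there are constants $A,C$, which may also depend on $\epsilon$, such that for $T=A\tau$, $t\ge\tau$ and $x,y\in\mathbb R^d$,*
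$$s_t(y)-V(y)\le s_{t+T}(x)-V(x)+\frac{1+\epsilon}2N|x-y|^2+C\,\Gamma(x).$$

*Proof.* The transition density of $L$ on $\mathbb R^d$ is
$$\mathsf p_T(z,x)=e^{(V(z)-V(x))/2}\,e^{T(\Delta-U)}(z,x),\qquad U=\tfrac14|\nabla V|^2-\tfrac12\Delta V .$$
By the Feynman-Kac formula, the kernel $e^{T(\Delta-U)}$ is decreasing in $U$. For the potential $\frac14a^2|\cdot-x|^2$, Mehler's formula gives its value at $(z,x)$ as
$$\Big(\frac a{4\pi\sinh aT}\Big)^{d/2}\exp\Big(-\frac a4\coth(aT)\,|z-x|^2\Big).$$

Fix a small $\theta\le1/4$. The Hessian bound gives
$$U(z)\le\tfrac14(1+\theta)^2N^2|z-x|^2+CN\Gamma(x),\qquad V(z)-V(x)\ge-\tfrac{1+\theta}2N|z-x|^2-C\Gamma(x).$$
Choose $T_1=A_1\tau$ with $A_1\ge1$ and $\coth A_1\le1+\theta$. Then
$$\mathsf p_{T_1}(z,x)\ge N^{d/2}\exp\Big(-\frac{(1+\theta)^2}2N|z-x|^2-C\Gamma(x)\Big).$$

For an upper bound at time $T_0=\theta\tau$, use $U\ge-dN/2$ and
$$\tfrac12\big(V(z)-V(y)\big)\le\frac N{8\theta}|z-y|^2+\frac\theta N|\nabla V(y)|^2 .$$
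Since $|\nabla V(y)|\le|\nabla V(x)|+N|x-y|$, this gives
$$\mathsf p_{T_0}(z,y)\le N^{d/2}\exp\Big(-\frac N{8\theta}|z-y|^2+2\theta N|x-y|^2+C\Gamma(x)\Big).$$

For $0<a<a'$, we have $\sup_z\big(a|z-x|^2-a'|z-y|^2\big)=\frac{aa'}{a'-a}|x-y|^2$. So, for $\theta$ small enough and every $z$,
$$\mathsf p_{T_0}(z,y)\le\mathsf p_{T_1}(z,x)\exp\Big(\frac{1+\epsilon}2N|x-y|^2+C\Gamma(x)\Big).$$
Integrate this against $u_{t-T_0}(z)e^{-V(z)}\,dz$. Reversibility and Lemma 1 give the claim with $T=T_1-T_0$. ∎

**Proposition 1.** *Let $\kappa<1$. Then $\|s_t\|_\infty\le C(\sigma+Ne^{-t})$ for all $t\ge0$. For $t\ge\log N$,*
$$\|\nabla s_t\|_\infty\le C\sqrt N,\qquad -C\sigma\le F_t-s_t\le C\sigma\Gamma,\qquad N\!\int|y-x|^2\,Q_{t,x}(dy)\le C\sigma^2\,\Gamma(x).$$

*Proof.* Let $X$ be the diffusion generated by $L$, started at any point. Itô's formula for $V$, together with $LV\le dN-|\nabla V|^2$, gives
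$$\int_0^\infty e^{-r}\,\mathbb E\,\Gamma(X_r)\,dr\le C.\tag{20}$$

**Step 1: a lower bound for $s$.** Apply Lemma 3 with $(1+\epsilon)^2\kappa<1$ and $y=\tilde x+hZ$. Use $|x-y|^2\le(1+\epsilon)h^2|Z|^2+C|x-\tilde x|^2$, exponentiate, and average over $Z$. The Gaussian integral converges by the choice of $\epsilon$. Since $V(\tilde x)-V(x)\le\Gamma(x)+N|x-\tilde x|^2$, we obtain
$$F_r(\tilde x)\le s_{r+T}(x)+C\Gamma(x)+CN|x-\tilde x|^2\qquad(r\ge\tau).$$

Fix $t$ and put $a(r)=\mathbb Es_r(X_{t-r})$. By (6), $\dot a(r)\ge-\mathbb EF_r(X_{t-r})$. Take $\tilde x=X_{t-r}$ and $x=X_{t-r-T}$ in the last display. Gronwall's inequality gives $N\,\mathbb E_x|X_T-x|^2\le C\Gamma(x)$. Hence, for $\tau\le r\le t-T$,
$$\dot a(r)\ge-a(r+T)-C\,\mathbb E\,\Gamma(X_{t-r-T}).$$
The rest of $[0,t]$ has length at most $C\tau$, and $\dot a+a\ge-CN$ there. Multiply by $e^r$ and integrate, using (7) and (20). This gives $s_t(X_0)=a(t)\ge-C(1+Ne^{-t})$. With Lemma 2, we conclude that
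$$\|s_t\|_\infty\le C(1+Ne^{-t}).$$
This proves the first claim for $t\le\log N$. From now on, let $t\ge\log N$.

**Step 2: the gradient.** We have $u\asymp1$ on $[t-\tau,t]$. By Duhamel's formula,
$$u_t=P_\tau u_{t-\tau}-\int_0^\tau P_r(Fu)_{t-r}\,dr .$$
The smoothing bound in A.1 and Lemma 1 give $\|\nabla u_t\|_\infty\le C\sqrt N$, and hence $\|\nabla s_t\|_\infty\le C\sqrt N$.

**Step 3: the kernel estimates.** Let $\phi(z)=(s_t-V)(x+hz)-(s_t-V)(x)$. Then
$$|\nabla\phi(z)+h\nabla V(x)|\le\sigma^2|z|+C\sigma,\qquad (F_t-s_t)(x)=\log\mathbb Ee^{\phi(Z)}.$$
Jensen's inequality gives $F_t-s_t\ge-C\sigma$. For the upper bound,
$$\phi(z)\le-h\nabla V(x)\cdot z+\tfrac12\big(\sigma^2+\tfrac{1-\kappa}2\sigma\big)|z|^2+C\sigma .$$
The coefficient in parentheses is at most $\min\{2\sigma,\frac{1+\kappa}2\}$. Gaussian integration therefore gives $F_t-s_t\le C\sigma\Gamma$.

Under $Q_{t,x}$, the variable $z=(y-x)/h$ has density proportional to $e^{\phi(z)-|z|^2/2}$. Integration by parts gives
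$$\mathbb E|z|^2=d+\mathbb E[z\cdot\nabla\phi(z)]\le d+\kappa\,\mathbb E|z|^2+C\sqrt{\Gamma(x)}\,\mathbb E|z| .$$
So $\mathbb E|z|^2\le C\Gamma(x)$, which is the moment bound.

**Step 4: the refined bound for $s$.** Write (6) as $\partial_ts=Ls+|\nabla s|^2-s-(F-s)$, starting from time $\log N$. The maximum principle gives $s_t\le CNe^{-t}+C\sigma$. Dropping $|\nabla s|^2$ and using Itô's formula with (20) gives $s_t\ge-CNe^{-t}-C\sigma$. ∎

**Lemma 4.** *Let $X^+$ and $X^-$ be diffusions with noise $\sqrt2\,dB$, started at $x$ and $y$. Suppose that their drifts are smooth and within $C\sqrt N$ of $-\nabla V$. If $0\le g\le1$ and $\mathbb Eg(X_\tau^+)\le C/N$, then*
$$\mathbb Eg(X_\tau^-)\le C\,\frac{1+N|x-y|^2}{\log N}.$$

*Proof.* The process $X^-_r+(1-Nr)(x-y)$ starts at $x$ and equals $X^-_\tau$ at time $\tau$. Its drift differs from that of $X^+$, evaluated at the same position, by at most $2N|x-y|+C\sqrt N$. By Girsanov's theorem, the relative entropy of the law of $X_\tau^-$ with respect to that of $X_\tau^+$ is at most $C(1+N|x-y|^2)$. The variational formula for relative entropy and the bound $N^g\le1+Ng$ give
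$$(\log N)\,\mathbb Eg(X_\tau^-)\le C(1+N|x-y|^2)+\log\big(1+N\,\mathbb Eg(X_\tau^+)\big).$$
The last term is at most $C$. ∎
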